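\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{A}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\opt}{\mathsf{OPT}}

\begin{document}
\title{A Short Analysis of Online Convex Optimization with Switching Cost and a Single Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online convex optimization with linear switching cost is considered on $[0,1]$, with $M$-smooth cost functions that are observed through one value and one gradient per round. A short proof is given of the $O(M)$ competitive ratio of the A-OBD algorithm of Shah, Chandrasekhar and Vaze. It rests on a parameter-free lower bound on the offline optimum that involves only the online algorithm's own costs. The constant printed in the original theorem contains an arithmetic slip, and the short proof gives the corrected constant. A second argument finds the exact ratio, which proves the printed statement for $M\ge 1/2$ and refutes it for $M<1/2$.
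\end{abstract}

\section{Introduction}
In online convex optimization with switching cost (OCO-S), convex functions $f_1,\dots,f_T:[0,1]\to[0,\infty)$ arrive one at a time. Starting from a given $x_0$, an algorithm $\cA$ picks actions $x_1,\dots,x_T$ and pays
\begin{equation}\label{eq:cost}
C_\cA=\sum_{t=1}^T \big(f_t(x_t)+|x_t-x_{t-1}|\big).
\end{equation}
The model comes from data centers, where switching servers on and off is costly \cite{lin}. Let $C_\opt$ be the minimum of \eqref{eq:cost} over all action sequences with the same starting point. The competitive ratio $\mu_\cA$ is the least $\mu$ such that $C_\cA\le\mu\, C_\opt$ on every input.

\subsection{Prior Work}
If all of $f_t$ is known before $x_t$ is chosen, the optimal ratio on the line is $2$ \cite{bansal,antoniadis}. Bansal et al.\ \cite{bansal} also gave a $3$-competitive memoryless rule, which walks toward the minimizer of $f_t$ until the two costs in \eqref{eq:cost} are in a fixed proportion. Online balanced descent \cite{chen} extends that rule to higher dimensions. For polyhedral costs, Zhang et al.\ \cite{zhang} gave a simple direct analysis of the rule that always jumps to the minimizer.

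Shah, Chandrasekhar and Vaze \cite{shah} studied the frugal setting, where only one value and one derivative of $f_t$ are seen. Their algorithm, A-OBD($\delta$), applies the balancing rule to a tangent line. To state their result, define
\begin{align*}
\delta_k&=\frac12\sqrt{\Big(\frac M2+1\Big)^2+k}-\frac M4+\frac12,\\
B_k&=1+\delta_k+\frac M2=\frac M4+\frac32+\frac12\sqrt{\Big(\frac M2+1\Big)^2+k}.
\end{align*}
For $k>0$ we have $\delta_k>1$ and, by a difference of squares,
\begin{equation}\label{eq:root}
(\delta_k-1)(\delta_k+M/2)=k/4.
\end{equation}

The main theorem \cite[Theorem 1]{shah} asserts that A-OBD($\delta_7$) is $B_7$-competitive for $M$-smooth costs. Its proof, the only one we know of, adapts the potential function argument of \cite{bansal} and arrives at the bound
\begin{equation}\label{eq:old}
\max\Big\{1+\delta+\frac M2,\ 2+\frac2\delta+\frac M{2\delta}\Big\}.
\end{equation}
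The final optimization over $\delta$ contains a slip. By \eqref{eq:root}, the two terms of \eqref{eq:old} meet at $\delta_8$, so the minimum is $B_8$, whereas the value at $\delta_7$ is $B_7+1/(4\delta_7)$. Thus the argument of \cite{shah} proves the theorem with $8$ in place of $7$.

\subsection{Our Contributions}
\begin{itemize}
\item We bound $C_\opt$ from below by the costs of any algorithm that moves toward a minimizer without passing it (Lemma~\ref{lem:opt}). The corrected main theorem of \cite{shah} follows in a few lines, for every $M$ (Theorem~\ref{thm:main}).
\item We compute the exact ratio of A-OBD($\delta$) for $\delta\ge1$ (Theorem~\ref{thm:exact}). This proves the theorem as printed for every $M$ for which it is true, namely $M\ge1/2$.
\item We shorten two companion results of \cite{shah}: the $\Omega(M)$ lower bound (Theorem~\ref{thm:lower}) and the upper bound for stale gradients (Theorem~\ref{thm:stale}).
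\end{itemize}
None of our proofs relies on a cited result. Noisy gradients, also studied in \cite{shah}, are not treated here.

\section{System Model}
We use the following two information settings of \cite{shah}.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Fresh gradients:} before choosing $x_t$, the algorithm learns $f_t(x_{t-1})$ and $f_t'(x_{t-1})$.
\item \textbf{Stale gradients:} before choosing $x_t$, $t\ge2$, it learns $f_{t-1}(x_{t-1})$ and $f_{t-1}'(x_{t-1})$.
\end{enumerate}
The standing assumption is also that of \cite{shah}.
\begin{assumption}\label{a1}
Each $f_t$ is convex, $f_t'$ is $M$-Lipschitz on $[0,1]$, and $f_t$ has a minimizer $x_t^*\in[0,1]$ with $f_t(x_t^*)=0$.
\end{assumption}
We write $\cH_t=f_t(x_t)$ for the hitting cost and $\cM_t=|x_t-x_{t-1}|$ for the switching cost. A point is \emph{between} $u$ and $v$ if it belongs to the closed interval with these endpoints, in either order. As in \cite{shah}, lower bound instances start at $x_0=0$.

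\section{Algorithm}
Fix $\delta>0$ and put $g_t=f_t'(x_{t-1})$. With fresh gradients, A-OBD($\delta$) follows the tangent of $f_t$ at $x_{t-1}$ downhill, and stops when the height of the tangent is $\delta$ times the distance travelled. In closed form,
\begin{equation}\label{eq:step}
x_t=x_{t-1}-\sign(g_t)\,\frac{f_t(x_{t-1})}{|g_t|+\delta}.
\end{equation}
With stale gradients it sets $x_1=x_0$, and afterwards uses \eqref{eq:step} with $f_{t-1}$ in place of $f_t$.

\section{Fresh Gradient Setting}
\begin{theorem}\label{thm:main}
Under A\ref{a1}, with fresh gradients and $\delta>1$,
\begin{equation}\label{eq:main}
\mu_{\text{A-OBD}(\delta)}\le\max\Big\{1+\delta+\frac M2,\ 1+\frac{2}{\delta-1}\Big\}.
\end{equation}
In particular,
\[
\mu_{\text{A-OBD}(\delta_8)}\le\frac M4+\frac32+\frac12\sqrt{\Big(\frac M2+1\Big)^2+8}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:main}, rests on the inequality
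\[
C_\opt\ \ge\ \sum_{t=1}^T\min\{\cM_t,\ \cH_t-\cM_t\}.
\]
Informally, in each round the offline player is either ahead of the algorithm, and has had to cover the same ground, or behind it, and pays at least the same hitting cost. It then remains to compare $\cH_t+\cM_t$ with $\cM_t$ and with $\cH_t-\cM_t$, and these comparisons give the two terms of \eqref{eq:main}.

Telescoping the distance between the two players, and asking which of them is ahead, are ideas from \cite{bansal}. The tangent estimates \eqref{eq:sandwich}, which we reprove, are from \cite{shah}. The simplification lies in separating these ingredients. The proof in \cite{shah} carries the online and offline hitting costs, both switching costs, and a weighted potential through two chains of inequalities, and tunes the weight to $\delta$ and $M$. Here the offline player is eliminated first, by a lemma that mentions neither $\delta$, $M$ nor gradients. There is no weight to choose and no amortized inequality for the algorithm to verify, and the one remaining case distinction takes a line per case.

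We next settle the constant printed in \cite{shah}.

\begin{theorem}\label{thm:exact}
Under A\ref{a1}, with fresh gradients and $\delta\ge1$,
\begin{equation}\label{eq:exact}
\mu_{\text{A-OBD}(\delta)}=\max\Big\{1+\delta+\frac M2,\ 2+\frac2\delta\Big\}.
\end{equation}
Consequently $\mu_{\text{A-OBD}(\delta_8)}=B_8$ for all $M\ge 0$, while $\mu_{\text{A-OBD}(\delta_7)}\le B_7$ if and only if $M\ge1/2$.
\end{theorem}

So Theorem~\ref{thm:main} loses nothing at $\delta_8$, and the printed statement does need correcting. As $M\to0$, for instance, $B_7\to2.914\ldots$, but the ratio of A-OBD($\delta_7$) tends to $3.044\ldots$. Theorem~\ref{thm:exact} is proved in Appendix~\ref{app:exact} by adding a quadratic term to the distance that is telescoped. It is not needed for Theorem~\ref{thm:main}.

Linear growth in $M$ cannot be avoided \cite[Theorem 2]{shah}.

\begin{theorem}\label{thm:lower}
Under A\ref{a1}, with fresh gradients, every online algorithm has competitive ratio $\Omega(M)$.
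\end{theorem}

Like \cite{shah}, we use functions that look alike at $x_0$. Appendix~\ref{app:lower} replaces their three piecewise functions with two polynomials, and does not optimize the implied constant.

\section{Stale Gradient Setting}
Here \cite{shah} makes one more assumption.
\begin{assumption}\label{a2}
Each $f_t$ is $L$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:stale}
Under A\ref{a1} and A\ref{a2}, with stale gradients, let $S=\sqrt{(M+2L-2)^2+8(M+4L+4)}$ and $\tilde\delta=(S-M-2L+2)/4$. Then
\[
\mu_{\text{A-OBD}(\tilde\delta)}\le\frac{M+2L+6+S}{4}.
\]
\end{theorem}

This is \cite[Theorem 3]{shah} with a sign corrected. There the term $8(M+4L+4)$ is subtracted, which makes $\tilde\delta$ negative or non-real. In \cite{shah} the potential analysis is repeated with a new weight. Our lower bound on $C_\opt$ does not depend on how the algorithm is charged, so Appendix~\ref{app:stale} reuses it unchanged.

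\section{Conclusions}
On the line, an algorithm that never passes the minimizer certifies a lower bound on the offline optimum through its own costs. This reduces the fresh and stale guarantees for A-OBD to the tangent estimates for a single round. A quadratic correction to the same argument gives the exact ratio for fresh gradients and $\delta\ge1$. We have not determined the exact ratio for $\delta<1$ or for stale gradients.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:opt}
Suppose that each $f_t$ is convex and nonnegative, and that each $x_t$ is between $x_{t-1}$ and a minimizer $x_t^*$ of $f_t$. Then $C_\opt\ge\sum_{t=1}^T\min\{\cM_t,\cH_t-\cM_t\}$.
\end{lemma}

\begin{proof}
Let $y_0=x_0,y_1,\dots,y_T$ be optimal offline actions. We have $|y_t-y_{t-1}|\ge|y_t-x_{t-1}|-|y_{t-1}-x_{t-1}|$. Summing, and shifting the index in the last term using $y_0=x_0$, gives
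\begin{equation}\label{eq:shift}
C_\opt\ge\sum_{t=1}^T\big(f_t(y_t)+|y_t-x_{t-1}|-|y_t-x_t|\big).
\end{equation}
If $x_t$ is between $x_{t-1}$ and $y_t$, the $t$-th summand equals $f_t(y_t)+\cM_t\ge\cM_t$. Otherwise $x_t$ is between $y_t$ and $x_t^*$, so $f_t(y_t)\ge\cH_t$ and the summand is at least $\cH_t-\cM_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The step \eqref{eq:step} goes down the tangent and ends at height $f_t(x_{t-1})-|g_t|\cM_t=\delta\cM_t\ge0$. At $x_t^*$ the tangent has height at most $f_t(x_t^*)=0$. Hence $x_t$ is between $x_{t-1}$ and $x_t^*$, and Lemma~\ref{lem:opt} applies. Comparing $f_t$ with its tangent, by convexity and smoothness,
\begin{equation}\label{eq:sandwich}
\delta\cM_t\le\cH_t\le\delta\cM_t+\tfrac M2\cM_t^2 .
\end{equation}
The right inequality with $\cM_t\le1$, and the left inequality in the form $\cM_t\le(\cH_t-\cM_t)/(\delta-1)$, give respectively
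\begin{align*}
\cH_t+\cM_t&\le\big(1+\delta+\tfrac M2\big)\,\cM_t,\\
\cH_t+\cM_t&\le\big(1+\tfrac{2}{\delta-1}\big)(\cH_t-\cM_t).
\end{align*}
So $\cH_t+\cM_t$ is at most the larger factor times $\min\{\cM_t,\cH_t-\cM_t\}$, and Lemma~\ref{lem:opt} yields \eqref{eq:main}. At $\delta=\delta_8$ both factors equal $B_8$, by \eqref{eq:root}.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Let $R$ be the right side of \eqref{eq:exact}. As shown in Appendix~\ref{app:main}, $x_t$ is between $x_{t-1}$ and $x_t^*$, and \eqref{eq:sandwich} holds. Both facts need only $\delta>0$.

\textbf{Upper bound.} For $x,y\in[0,1]$ define
\[
\rho(x,y)=\begin{cases}(y-x)/y,&x<y,\\ 0,&x=y,\\ (x-y)/(1-y),&x>y,\end{cases}
\]
so that $0\le\rho\le1$, and let
\[
\Phi(x,y)=|x-y|\big(1+\delta+\tfrac M2\rho(x,y)\big).
\]
The function $\Phi$ is continuous and nonnegative, and vanishes for $x=y$. It is convex in $x$, since it consists of convex pieces that attain their minimum at the common point $x=y$. For $x\ne y$, differentiation gives
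\begin{align*}
|\partial_x\Phi|&=1+\delta+M\rho,\\
|\partial_y\Phi|&=1+\delta+\tfrac M2\rho(2-\rho)\le R .
\end{align*}
Thus the offline actions satisfy $R|y_t-y_{t-1}|\ge\Phi(x_{t-1},y_t)-\Phi(x_{t-1},y_{t-1})$, and the index shift used for \eqref{eq:shift} gives
\[
R\,C_\opt\ge\sum_{t=1}^T\big(Rf_t(y_t)+\Phi(x_{t-1},y_t)-\Phi(x_t,y_t)\big).
\]
We show that the $t$-th summand is at least $\cH_t+\cM_t$. Write $a,b,y,H,m$ for $x_{t-1},x_t,y_t,\cH_t,\cM_t$. If $m=0$, then $H=0$ and the claim is clear. Since $\Phi(1-x,1-y)=\Phi(x,y)$, we may otherwise assume $a<b\le x_t^*$.

\emph{Case 1: $y\ge b$.} Using $y\le1$ and \eqref{eq:sandwich},
\begin{align*}
\Phi(a,y)-\Phi(b,y)&=(1+\delta)m+\tfrac M{2y}\big(m^2+2m(y-b)\big)\\
&\ge(1+\delta)m+\tfrac M2m^2\ \ge\ H+m .
\end{align*}

\emph{Case 2: $y<b$.} Put $\rho=\rho(b,y)$. Convexity of $f_t$ on $[y,x_t^*]$ gives
\[
H\le\Big(1-\frac{b-y}{x_t^*-y}\Big)f_t(y)\le(1-\rho)f_t(y),
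\]
and therefore $(1+\rho)H\le f_t(y)$. Using in turn the convexity of $\Phi(\cdot,y)$, the bound $m\le H/\delta$, and $\delta\ge1$,
\begin{align*}
H+m&+\Phi(b,y)-\Phi(a,y)\\
&\le H+(2+\delta+M\rho)\,m\\
&\le(2+2\delta+M\rho)\,H/\delta\\
&=\Big[(1-\rho)\big(2+\tfrac2\delta\big)+\tfrac{2\rho}{\delta}\big(1+\delta+\tfrac M2\big)\Big]H\\
&\le R(1+\rho)H\ \le\ Rf_t(y).
\end{align*}
This proves $\mu_{\text{A-OBD}(\delta)}\le R$.

\textbf{Lower bound.} Let $x_0=0$. First take $T=1$ and $f_1(x)=K(1-x)+\frac M2(1-x)^2$ with $K>0$. Moving to $1$ shows that $C_\opt\le1$. The right inequality in \eqref{eq:sandwich} is an equality, and $\cM_1=(K+M/2)/(K+M+\delta)\to1$ as $K\to\infty$. So the cost of A-OBD tends to $1+\delta+M/2$.

Next take $T=2$, $f_1(x)=\varepsilon(1-x)$ and $f_2(x)=x/\varepsilon$. Staying at $0$ shows that $C_\opt\le\varepsilon$. Here $\cM_1=\varepsilon/(\varepsilon+\delta)$ and $\cM_2=\cM_1/(1+\varepsilon\delta)$, and A-OBD pays $(1+\delta)(\cM_1+\cM_2)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $2+2/\delta$. This proves \eqref{eq:exact}.

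\textbf{The two constants.} By \eqref{eq:root},
\begin{align*}
\delta_k\big(B_k-2-\tfrac2{\delta_k}\big)
&=(\delta_k-1)\big(\delta_k+\tfrac M2\big)+\tfrac M2-2\\
&=(2M+k-8)/4 .
\end{align*}
Hence A-OBD($\delta_k$) has ratio exactly $B_k$ if $2M+k\ge8$, and a larger ratio otherwise. Take $k=8$ and $k=7$. \hfill$\square$

\begin{remark}
The failure for $0<M<1/2$ persists if one requires $f_t'(x_t^*)=0$. Take $\varepsilon\le M/2$, $f_1(x)=\varepsilon(1-x)^2$, and $f_t(x)=\varepsilon x^2$ for $t\ge2$. Then $C_\opt\le\varepsilon$ and $x_1=\varepsilon/(2\varepsilon+\delta)$, and the later actions decrease to $0$, the only fixed point of \eqref{eq:step}. A-OBD pays at least $(1+\delta)(2x_1-x_T)$. Letting $T\to\infty$ and then $\varepsilon\to0$ again gives $2+2/\delta$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $T=1$ and $x_0=0$, and consider
\[
h_1(x)=\tfrac M{12}(1-2x)^2,\qquad h_2(x)=\tfrac M{12}(1-x)^4 .
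\]
Both satisfy A\ref{a1}, and both have value $M/12$ and derivative $-M/3$ at $0$. An online algorithm therefore picks the same $x_1$ for both. If $x_1\ge3/5$, then $(1-2x_1)^2\ge1/25$. Otherwise $(1-x_1)^4\ge(2/5)^4>1/40$. On one of the two inputs the algorithm thus pays at least $M/480$, while $C_\opt\le1$ on both. \hfill$\square$

\section{Proof of Theorem~\ref{thm:stale}}\label{app:stale}
Let $x_t,\cH_t,\cM_t$ refer to the fresh run of A-OBD($\delta$), $\delta>1$, on the same input. As observed in \cite{shah}, the stale run plays $x_{t-1}$ at time $t$, since it begins with $x_0$ and applies the same updates one round later. By A\ref{a2}, $f_t(x_{t-1})\le\cH_t+L\cM_t$. So the stale run costs at most $\sum_t c_t$, where $c_t=\cH_t+(L+1)\cM_t$. From \eqref{eq:sandwich},
\begin{align*}
c_t&\le\big(1+\delta+L+\tfrac M2\big)\,\cM_t,\\
c_t&\le\big(1+\tfrac{L+2}{\delta-1}\big)(\cH_t-\cM_t).
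\end{align*}
The two factors agree when $(\delta-1)(\delta+L+M/2)=L+2$. The positive root of this equation is $\tilde\delta$, which exceeds $1$, and the common value there is $(M+2L+6+S)/4$. Lemma~\ref{lem:opt}, applied to the fresh run, gives the theorem. \hfill$\square$

\end{document}
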